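# Semi-Infinite Optimization. A Logarithmic Bound for the Mean Number of Cuts

Claude

*Autonomous unpublished manuscript*

We study the cutting method which adds a most violated constraint at each step and keeps all earlier ones. The constraints are uniformly Lipschitz and weakly convex on a compact subset of $R^n$. A random linear term, uniform on a ball, is added to the goal function. If the resulting problems have a common exact penalty parameter, then accuracy $\varepsilon$ is reached after $O(\log 1/\varepsilon)$ cuts on average. For linear problems started from a suitable finite relaxation, the Slater condition suffices. No regularity in the constraint index is needed. The order of the bound is sharp.

## 0. Introduction

Let $T$ be a compact Hausdorff space, let $B:T\to R^n$ and $b:T\to R$ be continuous, and put $W=B(T)$. Consider the problem

$$\sigma:\quad \min\{\langle p,x\rangle:\ \langle B(t),x\rangle\ge b(t)\ \text{ for all } t\in T\}.$$

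Christov and Todorov [1] show that a feasible $\sigma$ is solvable when $p\in\operatorname{int}\operatorname{cone}W$. For $|T|\ge n$ they also show that the solution is unique on an open dense set of solvable problems. They perturb the data until the solution is an extreme point *of the first kind*, where the active vectors $B(t)$ span $R^n$, and $p$ is interior to the cone of these vectors.

Such a solution is easy to compute. The cutting method [2, 3, 4] solves a relaxation with finitely many constraints, adds a most violated constraint, and repeats. Its iterates with violation of order $\delta$ are separated by distances of order $\delta$. In the situation just described they also lie within $O(\delta)$ of the solution. Hence $O(\log1/\varepsilon)$ cuts give accuracy $\varepsilon$.

For given constraints, however, every extreme point may be of the second kind. A ball described by its tangent half-spaces is an example. We prove that the logarithmic count survives on average over $p$, with the constraints left as they are. Linearity is not needed, so we treat the problem

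$$(*)\qquad \min\{f(x)+\langle p,x\rangle:\ x\in X,\ g_t(x)\le0\ \text{ for all }t\in T\}.$$

Here $X$ is any compact subset of a ball of radius $D$, $f$ is lower semicontinuous, and $T$ is any set. The $g_t$ are bounded above by $\Delta$ and are weakly convex, with the constants $L,\rho$ of (1) below.

The main result is Theorem 5.1. Let $p$ be uniform on a ball of radius $\tau$, and let $\Lambda$ be an exact penalty parameter for all these $p$. Then the mean number of iterates which violate some constraint by more than $\varepsilon$ is at most

$$C^n\Big(1+\frac{\Lambda(L+2\rho D)}{\tau}\Big)^n\Big\lceil\log_2\frac\Delta\varepsilon\Big\rceil ,$$

where $C$ is an absolute constant. Ties may be broken arbitrarily. For minimax problems a similar bound holds with no constraint qualification (Theorem 5.4).

In the class $(*)$, the logarithm and the exponential dependence on $n$ are attained together. A single $p$ may require $\varepsilon^{-(n-1)/2}$ cuts, up to a constant. If the constraints are only $C^{1,\alpha}$ with $\alpha<1$, even the mean may be a power of $1/\varepsilon$. These examples are in Section 3, which the proofs of the upper bounds do not use.

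The standard general estimate for the method is a packing bound of order $\varepsilon^{-n}$ [5]. An example of Nemirovski [6, §3.3.2] shows exponential dependence on $n$ for a fixed goal function. Linear rates for methods of this type, and for their fully corrective Frank–Wolfe duals, are known for polytopes [7] and under nondegeneracy conditions at finitely many active indices [8, 9]. Under conditions of the latter kind a modified method converges quadratically [10]. Ellipsoid-type methods have logarithmic complexity for convex problems (see [6, 11]), but they choose their iterates differently. We know of no published logarithmic bound for the unmodified method in the present generality.

Averaging over a perturbation follows the smoothed analysis of Spielman and Teng [12]. Our main tool is a functional version of the regions of Macbeath [13]. Their use for counting caps goes back to Ewald, Larman and Rogers [14]; see also [15]. The shear which removes the nonconvexity is in the spirit of Minty [16].

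## 1. The cutting method

We write $O_a(x)$ for the closed Euclidean ball with centre $x$ and radius $a$, and $O_a=O_a(0)$. Lebesgue measure is denoted by $|\cdot|$.

From now on $X\subset R^n$ is nonempty, compact and contained in a ball of radius $D>0$. The function $f:X\to R$ is lower semicontinuous, and $T$ is a nonempty set. We assume that for each $t\in T$ and $x\in X$ there is a vector $w_t(x)$ with

$$\|w_t(x)\|\le L,\qquad g_t(y)\ge g_t(x)+\langle w_t(x),y-x\rangle-\rho\|y-x\|^2\quad(y\in X).\tag{1}$$

Convex $L$-Lipschitz functions on $R^n$ satisfy (1) with $\rho=0$. A family bounded in $C^{1,1}$ on a ball containing $X$ satisfies it with suitable $L,\rho\ge0$.

Put
$$G=\sup_t g_t,\qquad f_p=f+\langle p,\cdot\rangle ,$$
and assume $G\le\Delta$ on $X$, where $\Delta>0$. By (1), the $g_t$ and $G$ are Lipschitz with constant $L+2\rho D$. When $(*)$ is feasible, $v(p)$ denotes its value.

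**1.1. Definition.** *Let $(*)$ be feasible and fix $\kappa\in(0,1]$. A run for $p$ is a sequence of points $x_k\in X$ and indices $t_k\in T$, $k=0,1,\dots$, such that*

$$f_p(x_k)\le v(p),\qquad g_{t_j}(x_k)\le0\ \ (j<k),\qquad g_{t_k}(x_k)\ge\kappa G(x_k).$$

*The run stops, without choosing $t_k$, if $G(x_k)\le0$. We denote by $N_\varepsilon(p)$ the supremum, over all runs, of the number of $k$ with $G(x_k)>\varepsilon$.*

A run is *classical* if $x_k$ minimizes $f_p$ on $X$ subject to the earlier cuts and $g_{t_k}(x_k)=G(x_k)$. The definition also admits relaxations with extra constraints from $T$, and approximate maximization over $T$.

**1.2. Definition.** *Let $\Lambda>0$. The vector $p$ is $\Lambda$-calm if $(*)$ is feasible and*

$$f_p(x)\ge v(p)-\Lambda\max\{G(x),0\}\quad\text{for all }x\in X.$$

*The set of such $p$ is denoted by $P_\Lambda$. A vector is calm if it belongs to some $P_\Lambda$.*

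Thus $\Lambda$ is an exact penalty parameter. The set $P_\Lambda$ is closed, since $v$ is continuous. For $p\in P_\Lambda$, every run reaches, after at most $N_\varepsilon(p)$ cuts, a point with $G(x_k)\le\varepsilon$ and $v(p)-\Lambda\varepsilon\le f_p(x_k)\le v(p)$.

The next lemma contains all that we use about the method.

**1.3. Lemma.** *Let $p\in P_\Lambda$ and $\delta>0$. Put*
$$Z=\{x\in X:G(x)\le\delta\},\qquad h=\Lambda\delta,\qquad r=\Lambda\rho .$$
*Given a run, let $I$ be a finite set of indices $k$ with $\delta/2<G(x_k)\le\delta$, and put $u_k=\Lambda w_{t_k}(x_k)$. Then for $k\in I$ and $y\in Z$,*

$$f_p(y)\ge f_p(x_k)-h,\tag{2}$$

$$\langle u_k,y-x_k\rangle\le h+r\|y-x_k\|^2.\tag{3}$$

*For $j<k$ in $I$,*

$$\langle u_j+r(x_j-x_k),\,x_j-x_k\rangle>\kappa h/2.\tag{4}$$

**Proof.** Calmness gives $f_p(y)\ge v(p)-h\ge f_p(x_k)-h$. For (3), use $g_{t_k}(y)\le\delta$ and $g_{t_k}(x_k)>0$ in (1). For (4), use $g_{t_j}(x_k)\le0$ and $g_{t_j}(x_j)>\kappa\delta/2$ in (1). ∎

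## 2. Calmness and the Slater condition

We first put $\sigma$ in the form $(*)$. Let $O_\tau(p_0)\subset\operatorname{int}\operatorname{cone}W$. Each point of this ball is interior to a simplex with vertices in $\operatorname{cone}W$. By compactness there is a finite set $T_0\subset T$ with

$$O_\tau(p_0)\subset\operatorname{int}\operatorname{cone}B(T_0).\tag{5}$$

**2.1. Proposition.** *Assume (5) and the Slater condition $\langle B(t),x^\circ\rangle\ge b(t)+\alpha$ for all $t$, where $\alpha>0$. Let $v(p)$ be the value of $\sigma$, and let $\Lambda>0$ be an upper bound for $(\langle p,x^\circ\rangle-v(p))/\alpha$ on $O_\tau(p_0)$. Put $f=0$ and $g_t=b(t)-\langle B(t),\cdot\rangle$.*

*Then there is a compact $X$ such that every $p\in O_\tau(p_0)$ is $\Lambda$-calm for $(*)$, and the cutting method for $\sigma$, started with the constraints $T_0$, produces a run for $p$.*

**Proof.** Let $X$ consist of the $x$ which satisfy the constraints $T_0$ and have $\langle p,x-x^\circ\rangle\le0$ for some $p\in O_\tau(p_0)$. This set is closed. If it were unbounded, there would be $d\ne0$ with $\langle B(t),d\rangle\ge0$ on $T_0$ and $\langle p,d\rangle\le0$ for some $p$ in the ball. This contradicts (5).

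Consequently $\sigma$ and all its relaxations containing $T_0$ are solvable, and their solutions lie in $X$. So $(*)$ has value $v(p)$, and the iterates form a run.

If $G(x)=\gamma>0$, then $(\alpha x+\gamma x^\circ)/(\alpha+\gamma)$ is feasible for $\sigma$. Hence
$$\langle p,x\rangle\ge v(p)-\gamma\,\frac{\langle p,x^\circ\rangle-v(p)}{\alpha}\ge v(p)-\Lambda\gamma .\qquad∎$$

Without any constraint qualification, calmness holds after almost every shift of the right-hand side. This observation goes back to Clarke [17].

**2.2. Proposition.** *For almost every $s>\min_XG$, almost every $p$ is calm for the problem with constraints $g_t-s\le0$.*

**Proof.** Let $v_s(p)$ be the value of this problem. It is continuous in $p$, and for fixed $p$ it is bounded and nonincreasing in $s$. Calmness means that $(v_s(p)-v_{s+\delta}(p))/\delta$ is bounded over $\delta>0$. By monotonicity, rational $\delta$ suffice, so the calm pairs $(p,s)$ form a Borel set. For fixed $p$ the quotient is bounded whenever $s\mapsto v_s(p)$ is differentiable at $s$, hence for almost every $s$. Now apply Fubini's theorem. ∎

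## 3. Lower bounds

All runs in this section are classical. We denote by $k_\varepsilon$ the first $k$ with $G(x_k)\le\varepsilon$, so that $k_\varepsilon\le N_\varepsilon(p)$. For $n\ge2$ we write $x=(y,z)$ and $p=(p',p'')$ in $R^{n-1}\times R$.

The logarithm is needed already for linear problems. Describe the unit disc by its tangents with unit normals, and start from a circumscribed square. For almost every $p$, each cut bisects the angle between the two active normals. Thus $G(x_k)=1/\cos(2^{-k-2}\pi)-1$.

**3.1. Proposition.** *For each $n\ge2$ there is a problem $(*)$ with affine constraints, $L=\sqrt5$, $\rho=0$, $\Delta=1$ and $O_{1/2}\subset P_{15}$, for which*
$$k_\varepsilon\ge(2^{n-1}-1)J\qquad\text{whenever } p\in O_{1/2},\ \ \varepsilon=49^{-J-1},\ \ J=1,2,\dots$$

**Proof.** Let $T=O_1\subset R^{n-1}$ and $g_t=2\langle t,y\rangle-\|t\|^2-z$. For $y\in T$ we have $G=\|y\|^2-z$, and the only most violated index is $t=y$.

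Put $a_j=7^{-j}$. Choose sets $\emptyset=Y_0\subset Y_1\subset\cdots\subset T$, where $Y_j$, $j\ge1$, is maximal with mutual distances at least $a_j$. Let $X$ consist of the points $(y,\|y\|^2)$, $y\in T$, together with the *points of level $j$*,
$$(y,\|y\|^2-a_j^2),\qquad y\in Y_j\setminus Y_{j-1},\quad j\ge1.$$
This set is compact. Take $f=z-13G$. With $\lambda=1+p''\in[\frac12,\frac32]$ and $y_p=-p'/(2\lambda)\in O_{1/2}$, we have
$$f_p=v(p)+\lambda\|y-y_p\|^2-(13+\lambda)G.$$
In particular $p\in P_{15}$.

The balls of radius $a_j$ centred in $Y_j$ cover $O_{2a_j}(y_p)$. So at least $2^{n-1}$ points of $Y_j$ lie in $O_{3a_j}(y_p)$. At most one of them belongs to $Y_{j-1}$. The others give points of level $j$ with $f_p\le v(p)-a_j^2$. Every point of $X$ with $G<a_j^2$ has $f_p\ge v(p)-\frac{15}{49}a_j^2$.

Therefore these points of level $j$ are all cut off before an iterate with $G<a_j^2$ appears. Until then every cut has $t\in Y_j$. At a point of level $j$ we have $g_t=a_j^2-\|y-t\|^2$, so such a cut removes the point only if $t=y$. Each of these points is therefore an iterate. Sum over $j\le J$. ∎

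**3.2. Proposition.** *The following hold for small $\varepsilon$, with constants $c>0$ independent of $\varepsilon$.*

a) *For $n\ge2$ there is a problem satisfying (1), and a calm $p$, with $k_\varepsilon\ge c\,\varepsilon^{-(n-1)/2}$.*

b) *Let $n\ge2$ and $1<a<2$. If (1) is replaced by boundedness of the $g_t$ in $C^{1,a-1}$, there is a problem with $O_{1/2}\subset P_{3/2}$ and $k_\varepsilon\ge c\,\varepsilon^{-(n-1)(1/a-1/2)}$ for all $p\in O_{1/2}$.*

c) *Without calmness, there is a feasible problem in $R$ satisfying (1) with $k_\varepsilon\ge c\,\varepsilon^{-1/4}$ for all $|p|\le1$.*

**Proof.** For a) and b), let $T=O_1\subset R^{n-1}$, $X=T\times[-1,0]$ and $g_t=-\|y-t\|^a-z$. Then $G=-z$. A cut $t$ removes $(y,-2\varepsilon)$ only if $\|y-t\|<(2\varepsilon)^{1/a}$.

a) Take $a=2$, $f=z$ and $p=0$. All points $(y,-2\varepsilon)$, $y\in T$, must be removed by the first $k_\varepsilon$ cuts. Compare volumes.

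b) Take $f=z+\|y\|^2$. Then $f_p=v(p)+(1+p'')z+\|y+p'/2\|^2$. The points $(y,-2\varepsilon)$ with $\|y+p'/2\|^2<\varepsilon/2$ have smaller $f_p$ than any point with $G\le\varepsilon$. They must all be removed, and we compare volumes again.

c) Take $X=\{0,1,\frac12,\frac13,\dots\}$, $f=-2x$ and $g_t=(t+1)^{-4}-(x-1/t)^2$ for $t=1,2,\dots$. The constraint $t$ is violated only at $1/t$. Hence $x_k=1/(k+1)$ and $G(x_k)=(k+2)^{-4}$. ∎

The last example shows that, in the class $(*)$, the logarithmic bound for the mean cannot be turned into a logarithmic bound almost everywhere.

**3.3. Theorem.** *There are a problem $(*)$ in $R^3$ with affine constraints satisfying (1), and a convex body $\Pi\subset P_3$, such that for almost every $p\in\Pi$ every classical run has*
$$\limsup_{\varepsilon\to0}\frac{k_\varepsilon}{\log(1/\varepsilon)}=\infty .$$

**Proof.** *Construction.* Let $K_0=[-1,1]^2$ and $H_0(y)=|y_1|+|y_2|$. We build functions $H_0\le H_1\le\cdots$, the maxima of increasing finite families of affine functions with gradients in $K_0$. At each stage we also mark finitely many points of $R^3$.

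A *vertex* of $H_i$ is a point at which the subdifferential is two-dimensional. These subdifferentials, the *cells*, tile $K_0$. Fix a sequence $\beta_i$ which takes each of the values $\frac1{20},\frac1{21},\dots$ infinitely often.

Let $K$ be a cell of $H_i$, with vertex $y_K$. By John's ellipsoid theorem there are a point $a_K$ and an invertible matrix $E_K$ with
$$a_K+2E_KO_1\subset K\subset a_K+4E_KO_1 .$$
For $\eta=\eta_i\in(0,1]$ put
$$\ell_K(y)=H_i(y_K)+\langle a_K,y-y_K\rangle,\qquad \xi=E_K^{\top}(y-y_K)/\eta,\qquad V_K=\{y:\|\xi\|\le5\}.$$
Choose $\eta$ so small that:

- the $V_K$ are disjoint, lie in the open unit disc, and avoid the projections of the points marked earlier;
- $H_i(y)=H_i(y_K)+\max_{a\in K}\langle a,y-y_K\rangle$ on $V_K$;
- $\eta_i\le\eta_{i-1}4^{-J_{i-1}}$ if $i\ge1$.

Then $H_i\ge\ell_K+2\eta\|\xi\|$ everywhere, and $H_i\le\ell_K+4\eta\|\xi\|$ on $V_K$.

Write $\beta=\beta_i$. Choose an even $J=J_i\ge4$ with $4^{-J}\le\eta$ and $2^{-J/2}\le\beta$. Put $\nu_\theta=(\cos\theta,\sin\theta)$. To obtain $H_{i+1}$, add for each $K$ the functions
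$$\ell_K+5\eta\qquad\text{and}\qquad \ell_K+\eta(4+\langle\nu_\theta,\xi\rangle),\quad\theta\in2\pi2^{-J}\mathbb Z .$$
Their gradients lie in $K$, and they are strictly below $H_i$ where $\|\xi\|>4$. So the new vertices lie inside the $V_K$, and the new cells subdivide the old ones.

For $J/2<j\le J$ and each odd multiple $\theta$ of $2\pi2^{-j}$, mark the *point of level $j$* given by
$$\xi=(1+4^{-j})\nu_\theta,\qquad z=\ell_K(y)+5\eta .$$
There the old functions and the functions added for other cells are below $z$. The function with angle $\theta'$ exceeds $z$ by
$$\eta\big((1+4^{-j})\cos(\theta-\theta')-1\big).\tag{6}$$
This is largest exactly at $\theta'=\theta$, where it equals $\eta4^{-j}$. It is negative at all other multiples of $2\pi2^{-j}$ modulo $2\pi$. In particular the projection of a marked point is not a vertex, so the construction can continue. All later functions are strictly below $H_{i+1}$ at this projection.

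Let $T$ be the set of all the affine functions, and put $g_t=t(y)-z$. The function $H=\sup H_i$ is finite, because $H_{i+1}-H_i\le5\eta_i$. We have $G=H(y)-z$. Let $X$ be the graph of $H$ over $O_1$ together with the marked points; it is compact. Take $f=-G$ and
$$\Pi=\{\lambda(-a,1):a\in K_0,\ 1\le\lambda\le2\}.$$
For $p\in\Pi$ we have on $X$
$$f_p=\lambda(H(y)-\langle a,y\rangle)-(\lambda+1)G\ge v(p)-3G.\tag{7}$$

*Slow stages.* Call stage $i$ slow for $a$ if $a=a_K+E_K\omega$ with $0<\|\omega\|\le\beta^2$ for some cell $K$ of $H_i$. Then $\ell_K(y)+5\eta-\langle a,y\rangle=c_0-\eta\langle\omega,\xi\rangle$ for a constant $c_0$. Since
$$H\ge\ell_K+5\eta+\eta\max\{0,\|\xi\|\cos(\pi2^{-J})-1\},$$
we obtain
$$v(p)/\lambda\ge c_0-\eta\|\omega\|/\cos(\pi2^{-J})\ge c_0-\eta\|\omega\|(1+10\cdot4^{-J}).$$

Consider a point of level $j$, marked for $K$, such that the angle $\phi$ between $\nu_\theta$ and $\omega$ is at most $2^{-j}/(3\beta)$. There are at least $1/(6\pi\beta)-1$ such points. At each of them
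$$f_p-v(p)\le\lambda\eta\|\omega\|\big(\phi^2/2+10\cdot4^{-J}\big)-\eta4^{-j}\le\big(\tfrac19+\tfrac1{20}-1\big)\eta4^{-j}<-\tfrac34\eta4^{-j}.$$

Points of $X$ with smaller violation have $G\le\eta4^{-j-1}$. By (7), none of them can be an iterate until our point is removed. Among the cuts generated at points with $G\ge\eta4^{-j}$, only its own cut removes it, by (6) and the sentence before (6). So our point is an iterate.

For $\varepsilon=\eta4^{-J-1}$ we have $\log_2(1/\varepsilon)\le5J$. Summing over $j$ gives
$$k_\varepsilon\ge\frac1{10}\Big(\frac1{6\pi\beta}-1\Big)\log_2\frac1\varepsilon .\tag{8}$$

*Slow stages recur.* The triangles with vertices $a_K$, $a_K+E_K\nu_\theta$, $a_K+E_K\nu_{\theta'}$, for consecutive angles $\theta,\theta'$, are cells of $H_{i+1}$. They fill at least $1/32$ of $K$, and their diameters are at most half that of $K$. Hence the cells containing $a$ shrink to $a$ for almost every $a$. By martingale convergence, any measurable subset of $K_0$ has relative area tending to $1$ in the cells around almost every one of its points.

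Fix $\beta$ and $i_0$. Consider the set of $a$ for which no stage $i\ge i_0$ with $\beta_i=\beta$ is slow. Its relative area in every cell of these stages is at most $1-\beta^4/16$. So it is a null set. For almost every $a$, therefore, (8) holds for every $\beta$ along a sequence $\varepsilon\to0$. ∎

## 4. Sections and Macbeath regions

Fix $\Lambda,\delta,\tau>0$, and let $Z,h,r$ be as in Lemma 1.3, with $Z\ne\emptyset$. In this section $X\subset O_D$. Put
$$R=\tau+\Lambda(L+2\rho D),\qquad \Phi=f+r\|\cdot\|^2,\qquad F(q)=\max_{y\in Z}\big(\langle q,y\rangle-\Phi(y)\big).$$
The function $F$ is finite and convex. For $x,y\in Z$ put
$$e_x(q,y)=\langle q,y-x\rangle-\Phi(y)+\Phi(x),\qquad d_x(q)=\max_{y\in Z}e_x(q,y).$$
Thus $d_x(q)=F(q)-\langle q,x\rangle+\Phi(x)\ge0$. The sublevel sets of $d_x$ are called sections of $F$. The functions $d_x$ and $F$ have the same second differences.

**4.1. Definition.** *For $c\in O_{2R}$ let*
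$$M(c)=\{z\in O_{2R}:\ F(c+z)+F(c-z)-2F(c)\le4h\}.$$
*A point $x\in Z$ is attached to $c$ if*
$$e_x(c,y)\le2h-\tfrac r3\|y-x\|^2\quad\text{for all }y\in Z.$$
*Let $Q(c)$ be the union of the sets $2rx-c+2M(c)$ over all $x$ attached to $c$.*

None of these objects depends on $p$. The set $M(c)$ is a symmetric convex body, so
$$\|y\|_c=\max_{z\in M(c)}\langle z,y\rangle$$
is a norm. The graph of $M$ is compact. So is the relation of attachment, because $\Phi$ is lower semicontinuous. Hence the graph of $Q$ is compact, and the integrands below are measurable.

**4.2. Lemma.** *Let $x$ and $x'$ be attached to $c$. Then*

a) *$d_x\le8h$ on $c+M(c)$;*

b) *$\|x-x'\|_c\le8h$;*

c) *$r(x-x')\in4M(c)$.*

*Consequently $Q(c)$ lies in a translate of $10M(c)$.*

**Proof.** We have $d_x(c)\le2h$ and $d_{x'}(c)\le2h$. Let $z\in M(c)$. Since $d_x(c-z)\ge0$,
$$d_x(c+z)\le4h+2d_x(c),$$
which gives a). It also gives b), because
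$$\langle z,x'-x\rangle=d_x(c+z)-d_x(c)-d_{x'}(c+z)+d_{x'}(c)\le4h+d_x(c)+d_{x'}(c)\le8h .$$

For c) we may assume $r>0$. From $e_x(c,x')+e_{x'}(c,x)=0$ and attachment we get $r\|x-x'\|^2\le6h$. Put $z=r(x-x')/3$. For all $y\in Z$,
$$e_x(c\pm z,y)\le2h+\|z\|\,\|y-x\|-\tfrac r3\|y-x\|^2\le2h+\frac{3\|z\|^2}{4r}\le\frac52h .$$
So the second difference of $F$ at $c$ with increment $z$ is at most $5h$. It is convex in the increment and vanishes at $0$, so with increment $3z/4$ it is at most $4h$. Also $\|3z/4\|\le rD/2\le2R$. This proves c).

Finally, if $Q(c)\neq\emptyset$, fix a point $x'$ attached to $c$. By c), $Q(c)\subset2rx'-c+10M(c)$. ∎

Now let $p\in P_\Lambda\cap O_\tau$, and take a run and a set $I$ as in Lemma 1.3. For $k\in I$ put
$$q_k=2rx_k-p,\qquad q_k'=q_k+u_k,$$
$$S_k=\{s\in O_{4R}:d_{x_k}(s)\le2h\},\qquad A_k=\tfrac13(q_k+q_k'+S_k).$$
Since $q_k,q_k'\in O_R$, we have $A_k\subset O_{2R}$.

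We shall show that each $A_k$ has a definite mass for the measure $dc/|M(c)|$, and that the $A_k$ have bounded overlap.

**4.3. Lemma.** *Let $k\in I$ and $c\in A_k$. Then*

a) *$x_k$ is attached to $c$;*

b) *$u_k\in3M(c)$ and $p\in Q(c)$;*

c) *$|M(c)|\le21^n|A_k|$.*

**Proof.** By (2) and (3), for $y\in Z$,
$$e_{x_k}(q_k,y)=f_p(x_k)-f_p(y)-r\|y-x_k\|^2\le h-r\|y-x_k\|^2,\qquad e_{x_k}(q_k',y)\le2h .$$
In particular $d_{x_k}(q_k)\le h$, and both $q_k$ and $q_k'$ belong to the convex set $S_k$. Write $c=(q_k+q_k'+s)/3$ with $s\in S_k$.

a) Average the two inequalities above and $e_{x_k}(s,y)\le2h$. This gives
$$e_{x_k}(c,y)\le\tfrac53h-\tfrac r3\|y-x_k\|^2 .$$

b) If $\|z\|\le2R$ and $c\pm z\in S_k$, then the second difference of $d_{x_k}$ is at most $4h$, so $z\in M(c)$.

For $z=u_k/3$ the points $c\pm z$ are $(2q_k'+s)/3$ and $(2q_k+s)/3$. For $z=(q_k-c)/2$ they are $(c+q_k)/2$ and $(q_k'+s)/2$. All four lie in $S_k$, and both increments have length at most $2R$. Hence $u_k\in3M(c)$ and $q_k-c\in2M(c)$. By a) and the symmetry of $M(c)$,
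$$p=2rx_k-c-(q_k-c)\in Q(c).$$

c) The set $c+M(c)$ lies in $O_{4R}$, and $d_{x_k}\le8h$ on it by Lemma 4.2. Since $d_{x_k}(q_k)\le h$, convexity gives
$$\tfrac67q_k+\tfrac17(c+M(c))\subset S_k.$$
Therefore $|M(c)|\le7^n|S_k|=21^n|A_k|$. ∎

**4.4. Lemma.** *Each point $c$ belongs to at most $(225/\kappa)^n$ of the sets $A_k$, $k\in I$.*

**Proof.** Let $c\in A_j\cap A_k$ with $j<k$. By Lemmas 4.2 and 4.3, $u_j+r(x_j-x_k)\in7M(c)$. So (4) and Lemma 4.2 b) give
$$\kappa h/14<\|x_j-x_k\|_c\le8h .$$
In the norm $\|\cdot\|_c$, the balls of radius $\kappa h/28$ about the points in question are disjoint. They lie in one ball of radius $8h+\kappa h/28$. By comparison of volumes, there are at most $(1+224/\kappa)^n$ of them. ∎

**4.5. Proposition.** *With $A=\bigcup_{k\in I}A_k$,*
$$\operatorname{card}I\le\Big(\frac{4725}\kappa\Big)^n\int_A\frac{dc}{|M(c)|}.$$

**Proof.** Lemma 4.3 c) gives $\int_{A_k}dc/|M(c)|\ge21^{-n}$. Sum over $k\in I$ and apply Lemma 4.4. ∎

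## 5. The mean number of cuts

We now prove the main result. Integrals of iteration counts are upper integrals: in each case we exhibit a measurable majorant. Throughout, one may take $C=10^6$.

**5.1. Theorem.** *Let $(*)$ be feasible and satisfy the assumptions of Section 1. For all $p_0\in R^n$, $\tau>0$, $\Lambda>0$ and $0<\varepsilon<\Delta$,*
$$\frac1{|O_\tau|}\int_{P_\Lambda\cap O_\tau(p_0)}N_\varepsilon(p)\,dp\ \le\ \Big(\frac C\kappa\Big)^n\Big(1+\frac{\Lambda(L+2\rho D)}\tau\Big)^n\Big\lceil\log_2\frac\Delta\varepsilon\Big\rceil .$$

**Proof.** Translate $X$ into $O_D$ and absorb $\langle p_0,\cdot\rangle$ into $f$, so that $p_0=0$. Fix $\delta>0$. By Proposition 4.5 and Lemma 4.3 b), a run for $p\in P_\Lambda\cap O_\tau$ has at most
$$Y_\delta(p)=\Big(\frac{4725}\kappa\Big)^n\int_{O_{2R}}\frac{\mathbf 1_{Q(c)}(p)}{|M(c)|}\,dc$$
iterates with $\delta/2<G(x_k)\le\delta$. Lemma 4.2 gives $|Q(c)|\le10^n|M(c)|$. By Tonelli's theorem,
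$$\int Y_\delta(p)\,dp\le\Big(\frac{47250}\kappa\Big)^n|O_{2R}|\le\Big(\frac C\kappa\Big)^n\Big(\frac R\tau\Big)^n|O_\tau| .$$
This bound does not depend on $\delta$. Sum it over $\delta=2^{-i}\Delta$, $0\le i<\lceil\log_2(\Delta/\varepsilon)\rceil$. ∎

With Proposition 2.1 we obtain the result for the problems of [1]. It holds whatever the kind of the extreme points.

**5.2. Corollary.** *Let $(B,b)$ satisfy the Slater condition, and let $p$ be uniform on a ball $O_\tau(p_0)\subset\operatorname{int}\operatorname{cone}W$. Start the cutting method for $\sigma$ from a finite set $T_0$ satisfying (5). Take $\Lambda$ and $X$ from Proposition 2.1, and let $G\le\Delta$ on $X$. For $0<\varepsilon<\Delta$, the mean number of iterates violating a constraint by more than $\varepsilon$ is at most*
$$\Big(\frac C\kappa\Big)^n\Big(1+\frac{\Lambda\|B\|_\infty}\tau\Big)^n\Big\lceil\log_2\frac\Delta\varepsilon\Big\rceil .$$

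For individual $p$ we lose an iterated logarithm.

**5.3. Corollary.** *Under the assumptions of Section 1, almost every calm $p$ satisfies*
$$\liminf_{\varepsilon\to0}\frac{N_\varepsilon(p)}{\log(1/\varepsilon)}<\infty,\qquad N_\varepsilon(p)=o\Big(\log\frac1\varepsilon\,\Big(\log\log\frac1\varepsilon\Big)^{1+\eta}\Big)\quad\text{for every }\eta>0.$$
*For almost every $s>\min_XG$, the problem with constraints $g_t-s\le0$ has these properties for almost every $p\in R^n$, with no constraint qualification.*

**Proof.** It suffices to work on $P_\Lambda\cap O_\tau$ with integer $\Lambda,\tau$, and with rational $\eta$. Put $\varepsilon_i=2^{-2^i}\Delta$. By Theorem 5.1, $2^{-i}N_{\varepsilon_i}$ has a measurable majorant $U_i$ whose integral is bounded uniformly in $i$. Fatou's lemma gives the first assertion.

The series $\sum_{i\ge1}i^{-1-\eta}U_i$ is integrable, so $U_i=o(i^{1+\eta})$ almost everywhere. Since $N_\varepsilon$ is monotone in $\varepsilon$, the second assertion follows. The last one follows from Proposition 2.2. ∎

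By Theorem 3.3, the iterated logarithm cannot be replaced by a constant depending on $p$.

We finish with the minimax problem
$$\min_{x\in X}\big(f_p(x)+H(x)\big),\qquad H(x)=\max_{t\in T}\varphi_t(x),$$
where the maximum is assumed to be attained. The method starts from any $x_{-1}\in X$. At each step it chooses $t_k$ with $\varphi_{t_k}(x_k)=H(x_k)$. For $k\ge0$, the point $x_k$ minimizes $f_p+H_k$ on $X$, where $H_k=\max_{-1\le j<k}\varphi_{t_j}$. The computable gap
$$\gamma_k=H(x_k)-H_k(x_k)$$
bounds the error of $x_k$ in value, and the method stops if $\gamma_k=0$.

Theorem 5.1 does not apply directly, because the coefficient of the epigraph variable is not perturbed.

**5.4. Theorem.** *Let $X$ and $f$ be as in Section 1, and let the $\varphi_t$ satisfy (1). Let $p$ be uniform on a ball of radius $\tau$, and put $\Gamma=\tau+L+2\rho D$. For $0<\varepsilon<4D\Gamma$, the mean number of $k$ with $\gamma_k>\varepsilon$ is at most*
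$$C^{n+1}\Big(\frac\Gamma\tau\Big)^n\Big\lceil\log_2\frac{4D\Gamma}\varepsilon\Big\rceil .$$

**Proof.** We may assume that $X\subset O_D$, that the ball is $O_\tau$, and that $H(x_{-1})=0$. All $\varphi_t$ are $\Gamma$-Lipschitz, so $|H|,|H_k|\le2D\Gamma$ on $X$.

Consider $(*)$ on $X\times[-2D,2D]\subset R^{n+1}$, with goal function $f(x)+\Gamma\zeta$, constraints $\varphi_t(x)-\Gamma\zeta\le0$, and linear term $(p,0)$. For this problem the constants $D,L,\Delta$ may be taken as $3D,2\Gamma,4D\Gamma$, and $\rho$ is unchanged. The vectors in (1) are $(w_t(x),-\Gamma)$.

Every $(p,0)$ is $1$-calm, since the goal function plus $G$ equals $f_p+H$. The points $(x_k,H_k(x_k)/\Gamma)$ form a run with $\kappa=1$ and violations $\gamma_k$. Apply Section 4 in dimension $n+1$; here $R\le5\Gamma$.

By Lemma 4.3 b), for every $c\in A$ the body $M(c)$ contains a vector with last coordinate $-\Gamma/3$. Let $E$ be the compact set of all $c\in O_{2R}$ with this property. It does not depend on $p$.

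Let $M_0(c)$ be the section of $M(c)$ by $R^n\times\{0\}$. For $c\in E$, the body $M(c)$ contains a double cone over $M_0(c)$. Hence
$$|M(c)|\ge\frac{2\Gamma}{3(n+1)}\,|M_0(c)|_n,$$
where $|\cdot|_n$ is $n$-dimensional volume. By the Brunn–Minkowski inequality, the central section of a symmetric convex body is largest among parallel sections. So Lemma 4.2 gives
$$|\{p:(p,0)\in Q(c)\}|_n\le10^n|M_0(c)|_n\le10^n\,\frac{3(n+1)}{2\Gamma}\,|M(c)| .$$

Now integrate as in Theorem 5.1, with $c$ restricted to $E$. Note that $|E|\le20\Gamma\,|O_{10\Gamma}|_n$. The integral over $p\in O_\tau$ of the number of $k$ with $\delta/2<\gamma_k\le\delta$ is at most
$$4725^{n+1}\cdot30(n+1)\cdot100^n\,|O_\Gamma|_n\le C^{n+1}|O_\Gamma|_n .$$
Divide by $|O_\tau|_n$ and sum over the dyadic values of $\delta$. ∎

**Remark.** Let $T\subset R^n$ be compact, $f=\|x\|^2/2$ and $\varphi_t=-\langle t,\cdot\rangle$, and let $X$ be a sufficiently large ball. By the minimax theorem, $x_k+p$ is the point nearest to $p$ in the convex hull of the indices chosen so far. This is the fully corrective Frank–Wolfe method for projecting $p$ onto $\operatorname{co}T$. For every compact $T$ it therefore needs $O(\log1/\varepsilon)$ steps on average over a ball of targets $p$.

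**Remark.** Our bounds count relaxations and searches over $T$, and not the cost of solving them. They do not cover methods which drop constraints. The examples in Proposition 3.1 and Theorem 3.3 use a nonconvex $X$. We leave open whether classical runs on a linear problem $\sigma$ with the Slater condition have $k_\varepsilon=O(\log1/\varepsilon)$ for almost every $p$.
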